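# Minimizing the oversubscription of high-radix networks: Dragonfly+ and beyond

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dragonfly+ carries every traffic pattern that respects line rate at a 2:1 oversubscription ratio. We ask for the best ratio when the same switches may be cabled in any way. Consider $N$ hosts and switches of radix $k\to\infty$, with on average $p=\Theta(k)$ host ports and $d=\Theta(k)$ network ports each.

For every fixed $\ell\ge3$ and $k^{\ell-1}\ll N\ll k^\ell$, we prove that the optimal ratio under pattern-aware routing is $(\ell+o(1))p/d$, and that a random wiring attains it. Oblivious spraying needs at least $(2\ell-2-o(1))p/d$ on every wiring. In the same range, the smallest network that routes every permutation on disjoint paths has $(\ell+1+o(1))N/k$ switches, against $(2\ell-1)N/k$ for the fat tree.

At the critical sizes $N=\Theta(k^\ell)$ we find the exact limiting ratio of the random wiring, but only bracket the optimum. For the equipment of the max-host Dragonfly+, the optimum is asymptotically between $4/3$ and $1.44$.

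## I. Introduction

A large training cluster has far more hosts than a switch has ports, so its designer must trade equipment against worst-case bandwidth. Dragonfly+ [2] is one such trade. It joins about $k^4/16$ hosts using four switch ports per host, and Valiant spraying [3] gives it a 2:1 oversubscription ratio.

Ulmeanu, Raiciu and Drăcea [1] recently repaired the proof of this ratio and extended it to all patterns in which hosts send and receive at most line rate. They also found that rearranging the global links leaves the expected ratio unchanged. In their comparison of topologies, 2:1 appears in four rows out of six. This raises the question of whether the equipment forces that ratio, or whether a different design could lower it.

We answer the question for large radix. Suppose that an average switch has $p=\Theta(k)$ hosts and $d=k-p=\Theta(k)$ network ports. Fix $\ell\ge3$, and let $k^{\ell-1}\ll N=O(k^\ell)$, where $a\ll b$ means $a/b\to0$.

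1. If $N\ll k^\ell$, the smallest ratio over all wirings and all pattern-aware routings is $(\ell+o(1))p/d$. A random regular wiring, as in Jellyfish [4], attains it (Theorem VI.5). This covers $N=k^\alpha$ for every non-integer $\alpha>2$.
2. If $N\ll k^\ell$, then $(\ell+1+o(1))N/k$ switches are necessary and sufficient to route every permutation at full rate without splitting any flow (Theorem VI.6). The saving over the fat tree approaches one half for large $\ell$.
3. If $N=\Theta(k^\ell)$, the limiting ratio of the random wiring is given by a fractional matching constant of random hypergraphs (Theorem VI.5).
4. Under oblivious routing, every wiring has ratio at least $(2\ell-2-o(1))p/d$ (Theorem IV.3). So Dragonfly+ is asymptotically optimal for its equipment if the sprayer ignores the pattern.

The table applies these results to the equipment of each topology compared in [1]. The published ratios are quoted from there. The other columns are asymptotic in $k$.

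| Equipment of | Switches | $p/d$ | $\ell$ | Published ratio | Any wiring, oblivious | Any wiring, pattern-aware | Random wiring, pattern-aware |
|---|---|---|---|---|---|---|---|
| Dragonfly+ | $k^3/4$ | 1/3 | 4 | 2 | $\ge2$ | $\ge4/3$ | $<1.44$ |
| Dragonfly | $k^3/16$ | 1/3 | 4 | $\approx2.38$ | $\ge2$ | $\ge4/3$ | $<1.40$ |
| Fat tree, 2:1 | $k^2$ | 1/2 | 3 | 2 | $\ge2$ | $\ge3/2$ | $<1.73$ |
| Fat tree, non-blocking | $5k^2/4$ | 1/4 | 3 | 1 | $\ge1$ | $\ge3/4$ | $<0.86$ |
| Slimfly | $32k^2/81$ | 1/2 | 3 | 2 | $\ge2$ | $\ge3/2$ | $<1.65$ |
| HyperX (2D) | $k^2/9$ | 1/2 | 3 | 2 | $\ge2$ | $\ge3/2$ | $<1.58$ |

Section II defines the problem, and Section III discusses earlier bounds. Section IV proves the lower bounds for arbitrary wirings. Section V analyzes one permutation on the random wiring in expectation. Section VI passes to all patterns at once, with high probability, and Section VII concludes.

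## II. Problem definition

We have $n$ switches with $k$ ports each, and $N$ hosts. A host occupies one port and forwards no traffic. A *wiring* places the hosts and joins some of the other ports in pairs. Parallel links and switches without hosts are allowed.

A link between switches consists of two opposite *sub-links* of unit capacity, and a *hop* crosses one sub-link. Put $p=N/n$ and $d=k-p$. Any wiring has at most $nd$ sub-links.

**Notation II.1.** A *pattern* is a nonnegative host-to-host matrix $\mathrm{rate}_{i,j}$ with row and column sums at most 1. A *routing* splits each entry over paths. Its *congestion* is the largest load on a sub-link.

- The *oversubscription ratio* $\rho$ of a wiring is the maximum, over patterns, of the least congestion.
- The *oblivious ratio* $\rho_{\rm obl}$ is the least worst-case congestion when each pair's splitting proportions are fixed before the pattern is known.
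- $\rho^*$ is the minimum of $\rho$ over all wirings with the given $k,n,N$.

Host links are not counted, so a ratio below 1 means spare capacity. The expected loads studied in [1] are the loads of an oblivious routing.

**Assumption II.2.** Throughout, $k\to\infty$ and $p,d=\Theta(k)$. For a fixed integer $\ell\ge3$,
$$d^{\ell-2}/n\to0,\qquad d^{\ell-1}/n\to D\in(0,\infty].$$
The size is *critical* if $D<\infty$, and *non-critical* if $D=\infty$, that is, if $N\ll k^\ell$.

Any sequence with $p,d=\Theta(k)$ and $k^2\ll N\le k^{O(1)}$ has a subsequence of this form. The max-host Dragonfly+ with $h=k/2$ has $N=h^2(h^2+1)$ and $n=2h(h^2+1)$. It therefore has $p/d=1/3$, $\ell=4$ and $D=27/16$.

The *random wiring* puts $p$ hosts on each switch and joins the switches by a uniformly random simple $d$-regular graph. Dummy hosts and one unused port per switch resolve any divisibility problem without changing the limits. "W.h.p." means with probability tending to 1.

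**Notation II.3.** A *fractional matching* of a hypergraph gives nonnegative weights to its hyperedges, so that the load (total incident weight) of each vertex is at most 1. For $D<\infty$, take $V$ vertices and $\lfloor DV\rfloor$ independent uniform $\ell$-subsets. Let $\nu$ be the limit, as $V\to\infty$, of the expected average load in a maximum fractional matching. For $D=\infty$ put $\nu=1$. The *effective hop count* is
$$H=\frac{\ell(\ell+1)}{\ell+\nu}\in[\ell,\ell+1].$$

To see that the limit exists, we use the known fact that packing programs can be approximated locally [6]. We need the following version.

**Property II.4.** For each $J\ge1$ there is a rule that gives every $\ell$-uniform hypergraph a fractional matching, with two properties. Each weight depends only on the isomorphism type of a neighbourhood of radius $O(J)$. If there are $b$ hyperedges, the total weight is within $\ell b/\sqrt J$ of the maximum.

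*Proof.* Consider the concave function $g(x)=\sum_Px_P-\sum_v(\mathrm{load}(v)-1)^+$ on $[0,1]^b$, with maximizer $x^*$. It has a supergradient whose $P$-coordinate is 1 minus the number of vertices of $P$ with load above 1. Run projected supergradient ascent from 0 with step $\tau=1/(\ell\sqrt J)$. Each step is local, and
$$\|x_{j+1}-x^*\|^2\le\|x_j-x^*\|^2-2\tau\big(g(x^*)-g(x_j)\big)+\tau^2\ell^2b.$$
Summing shows that the average $\bar x$ of the first $J$ iterates has $g(\bar x)\ge g(x^*)-\ell b/\sqrt J$. Divide each weight by the largest load on its hyperedge, if that load exceeds 1. The result is a fractional matching of weight at least $g(\bar x)$. ∎

For $D<\infty$, let $\mathcal T$ be the following random hypertree, whose hyperedges are ordered $\ell$-tuples. Start from a root. For each position $i\le\ell$, every vertex independently receives $\mathrm{Poisson}(D)$ child hyperedges in which it has position $i$ and all other vertices are new.

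With positions forgotten, $\mathcal T$ is the usual local limit of the hypergraph in Notation II.3. Let $\nu_J$ be the expected load of its root under the rule above. Both the lower and the upper limit in Notation II.3 lie in $[\nu_J,\nu_J+\ell^2D/\sqrt J]$. Hence $\nu$ exists and $\nu_J\to\nu$.

**Property II.5.** For $D<\infty$, we have $\nu\ge1-\big(1+\ell(\ell-1)D\big)^{-1/(\ell-1)}$.

*Proof.* This is the coverage of the random greedy matching; compare [7]. While a fraction $y$ of the vertices is uncovered, the wait for a disjoint hyperedge is geometric with mean $(1+o(1))y^{-\ell}$. By Chebyshev's inequality, reaching an uncovered fraction $z>0$ takes $(1+o(1))(V/\ell)\int_z^1y^{-\ell}dy$ hyperedges w.h.p. Equate this with $DV$. ∎

We use four published results. Here $G(n,q)$ is the graph whose links are present independently with probability $q$.

**(R1) Embedding [8].** If $\ln n\ll d\ll n$, then for some $d'=(1-o(1))d$ there is a coupling in which the random $d$-regular graph contains $G(n,d'/n)$ w.h.p.

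**(R2) Light traffic [9].** There are constants $\alpha,\beta>0$ such that, for $d\gg\ln n$, w.h.p. $G(n,d/n)$ has the following property. Any family of at most $\alpha nd\ln d/\ln n$ vertex pairs, in which no vertex occurs more than $\beta d$ times, can be joined by edge-disjoint paths. In our range $\ln d/\ln n$ is bounded below, so we decrease $\beta=\beta(\ell)$ until the second condition implies the first.

**(R3) Rounding [10].** For all $r$ and $\varepsilon>0$ there is $\theta>0$ with the following property. Suppose an $r$-uniform hypergraph has a fractional matching of weight $w$, in which the hyperedges containing any two given vertices weigh at most $\theta$ in total. Then it has a matching of size at least $(1-\varepsilon)w$.

**(R4) Concentration [11].** If changing one link of $G(n,d/n)$ changes $X$ by at most 2, the Bernstein form of the bounded differences inequality gives
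$$P(|X-\mathbb EX|\ge t)\le2\exp\big(-t^2/(4nd+2t)\big).$$

## III. Earlier oversubscription bounds discussion

**Observation III.1.** No routing, and no rearrangement of the global links alone, brings Dragonfly+ below $2-o(1)$.

Split its $h^2+1$ groups into two nearly equal halves. About $h^4/2$ hosts can send across the split, which has only about $h^4/4$ links. An improvement must therefore change the groups themselves.

For general wirings, the standard lower bound compares total capacity with the distance that traffic must travel. Singla, Godfrey and Kolla [12] use the average distance, and Namyar et al. [13] use a permutation of largest total distance. In the other direction, Valiant's two phases show that no pattern is more than twice as hard as uniform traffic [3], [14]. Typical distances in the random wiring are about $\ell-1$, so these arguments leave the range from $\ell-1$ to $2\ell-2$ hops open.

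Experiments favour random wirings [4], [12], including against Dragonfly networks [15]. The closest analysis is by Bernardi et al. [5], who deployed quasi-random wirings at Amazon. They spray on the first hop to gain path diversity, and estimate the oversubscription of a *random* matching by filling short paths before longer ones. They also point to union bounds as the way to relate random and worst cases. Their formula is an approximate model for one routing protocol. All three ideas have counterparts in our proof.

The closest rigorous results are those of Broder, Frieze, Suen and Upfal [9] on random graphs, and of Alon and Capalbo [16] on expanders. They route adversarial pairs within a constant factor of optimal. Pippenger and Yao [17] give random rearrangeable networks of bounded depth, in a model that counts crosspoints rather than ports. An oversubscription ratio depends on the leading constant, which these results do not determine.

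## IV. Oversubscription lower bounds for any wiring

**Section Overview IV.1.** If $N$ units of traffic average $L$ hops, the congestion is at least $LN/(nd)=Lp/d$. We show that short paths, even where they exist, cannot carry much of the traffic.

### A. Pattern-aware routing

**Theorem IV.2.** Under Assumption II.2, every wiring has a host permutation that requires congestion at least $(\ell-o(1))p/d$.

*Proof.* We may assume that all host permutations can be routed with congestion at most $c=\ell p/d=O(1)$.

Fix $0<\varepsilon<1/2$. On each switch, group the hosts into blocks of $b=\lceil\varepsilon p\rceil$. At most $\varepsilon N$ hosts remain, and we let them send to themselves. Permute the blocks uniformly at random, and match the hosts of each block with those of its image. A given block is sent to a given switch with probability at most $2k/N$.

Let $P(s,t)$ count the paths from $s$ to $t$ with between 1 and $\ell-1$ hops. Then $\sum_tP(s,t)\le2k^{\ell-1}$. A block on $s$ with image on $t\ne s$ sends at most $cP(s,t)$ along these paths. Including the case $t=s$, its expected traffic on fewer than $\ell$ hops is at most
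$$\frac{2k}{N}\big(b+2ck^{\ell-1}\big)=o(b).$$
So for some permutation, at least $(1-\varepsilon-o(1))N$ traffic takes $\ell$ or more hops in an optimal routing. Let $\varepsilon\to0$. ∎

### B. Oblivious routing

The next argument is of the type introduced in [18], [19].

**Theorem IV.3.** Under Assumption II.2, every wiring has $\rho_{\rm obl}\ge(2\ell-2-o(1))p/d$.

*Proof.* We may assume $\rho_{\rm obl}=O(1)$. Let $f_{ij}(e)$ be the fraction of the $i\to j$ traffic that crosses the sub-link $e=(u,v)$. Let $A_e$ and $B_e$ be the sets of hosts within $\ell-2$ hops of $u$ and of $v$. Each has at most $L=2k^{\ell-1}$ members. Sending $1/L$ between all pairs in $A_e\times B_e$ is a pattern, so
$$\sum_{i\in A_e,\ j\in B_e}f_{ij}(e)\le\rho_{\rm obl}L.$$

Every $i\to j$ path with between 1 and $2\ell-3$ hops has a middle sub-link $e$ with $i\in A_e$ and $j\in B_e$. At most $Nk$ pairs share a switch. Summed over all pairs, the fractions sent on fewer than $2\ell-2$ hops are therefore at most $Nk+nd\rho_{\rm obl}L=o(N^2)$. The uniform pattern thus averages at least $2\ell-2-o(1)$ hops. ∎

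## V. Random wiring: expected bounds

**Section Overview V.1.** We work in $G=G(n,q)$ with $q=d/n$, and fix a permutation $\pi$ of the switches without fixed points (a *derangement*). At non-critical sizes, the $\ell$-hop paths from each $s$ to $\pi(s)$ load almost all sub-links evenly. At critical sizes they are too few for this. We then pack them optimally and fill the remaining capacity with $(\ell+1)$-hop paths.

**Notation V.2.** A *flow* gives nonnegative weights to directed paths. It is *feasible* if every sub-link has load at most 1. A *$\pi$-path* goes from some $s$ to $\pi(s)$.

- $M_j$ is the largest weight of a feasible flow on $\pi$-paths of at most $j$ hops.
- $F$ is the largest weight of a feasible flow on $\pi$-paths in which each switch originates at most $d/H$. If $D=\infty$, we also require that all paths have $\ell$ hops, and that the paths through any two given sub-links weigh at most $n/d^{\ell-1}$ in total.

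**Property V.3.** Uniformly over derangements,
$$\mathbb EF\ge\Big(\frac1H-o(1)\Big)nd,\qquad \mathbb EM_{\ell-1}=o(nd),\qquad \mathbb EM_\ell\le\Big(\frac\nu\ell+o(1)\Big)nd.\tag{1}$$

The rest of the section proves this property. The expected number of $j$-hop $\pi$-paths is at most $n^jq^j=d^j$, which gives the middle statement.

For the first statement we may build a slightly infeasible flow and then trim it. Suppose a flow on $\pi$-paths originates $\mathrm{out}(s)$ at $s$, and meets the extra requirements if $D=\infty$. Removing the excess at each source and then at each sub-link gives
$$F\ge\sum_s\min\{\mathrm{out}(s),d/H\}-\sum_e(\mathrm{load}(e)-1)^+.\tag{2}$$

### A. Counting routes

We may assume that the cycles of $\pi$ have bounded length. Indeed, fix $B\ge2$, cut every cycle of length at least $2B$ into pieces with lengths in $[B,2B)$, and close each piece. This changes $\pi$ at no more than $n/B$ switches. It changes $F$ and $M_\ell$ by at most the total degree of those switches, whose expectation is at most $nd/B$. We let $B\to\infty$ at the end.

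Call the cycles of $\pi$ *orbits*. For $m\in\{\ell,\ell+1\}$, an *$m$-route* is a sequence $v_0,\dots,v_m$ with $v_m=\pi(v_0)$ and with $v_0,\dots,v_{m-1}$ in distinct orbits. It is *present* if its links belong to $G$. Contracting the orbits turns it into an $m$-cycle. Sub-links inside an orbit lie on no route. Their expected number is $O(d)$, and we ignore them.

Let $K$ be a graph with $O(1)$ links, and let $e$ be a sub-link of $K$ between different orbits. A route through $e$ is *fresh over $K$* if it meets no orbit of $K$ except the two met by $e$. All estimates below are uniform in $K$ and $\pi$, given the bounds on the size of $K$ and of the orbits.

**Property V.4.** Condition on $K\subseteq G$.

(a) For each $i\le m$, there are $(1+o(1))n^{m-2}$ fresh $m$-routes with $e$ as their $i$-th hop. Each is present with probability $q^{m-1}$.

(b) The expected number of present $m$-routes through $e$ that are neither fresh nor contained in $K$ is $O(d^{m-2}/n)$.

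*Proof.* A route is determined by $v_0,\dots,v_{m-1}$, and prescribing one hop fixes two of these. A fresh route has only one link in $K$. This proves (a).

For (b), suppose that the route has $j<m$ links in $K$. If $j=1$, it meets at least three orbits of $K$. Such routes contribute $O(n^{m-3}q^{m-1})=O(d^{m-1}/n^2)$. If $j\ge2$, these links meet at least $j+1$ orbits. Such routes contribute $O(n^{m-j-1}q^{m-j})=O(d^{m-j}/n)$. ∎

The next property says that abundant routes can fill spare capacities $r(e)$, provided that these are nearly independent.

**Property V.5.** Suppose $\mu=d^{m-1}/n\to\infty$. Let the values $r(e)\in[0,1]$ be determined by $G$, and let $\bar r>0$ be a constant. Let $K$ be either an $m$-route, or its union with a fresh $m$-route through one of its sub-links. Assume that for all such $K$, given $K\subseteq G$, the values of $r$ on the sub-links of these routes converge to independent variables of mean $\bar r$.

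Give each present $m$-route $Q$ the weight
$$y(Q)=\frac{\prod_{f\in Q}r(f)}{m\mu\,\bar r^{\,m-1}}.$$
Then the routes with $e$ as their $i$-th hop weigh $r(e)Z_i(e)/m$ in total, where
$$\mathbb E\big(|Z_i(e)-1|\ \big|\ e\in G\big)\to0.$$

*Proof.* Take
$$Z_i(e)=\frac1{\mu\bar r^{\,m-1}}\sum_Q\ \prod_{f\in Q\setminus e}r(f),$$
summed over those routes. Property V.4(a) and the assumption give it conditional mean $1+o(1)$.

In its second moment, the pairs $(Q,Q')$ with $Q'$ fresh over $Q$ contribute $1+o(1)$ for the same reason. By Property V.4(b), the other pairs, including $Q'=Q$, contribute $O\big((1+d^{m-2}/n)/\mu\big)=o(1)$. So the variance tends to 0. ∎

### B. Non-critical sizes

Here $H=\ell$. Apply Property V.5 with $m=\ell$ and $r\equiv1$. The load of a sub-link tends to 1 in $L^1$. Summing over the first hops at $s$, we see that $\mathrm{out}(s)/d\to1/\ell$ in $L^1$.

Discard every route that shares two sub-links with another present route. By Property V.4(b), a given present route is discarded with probability $O(d^{\ell-2}/n)=o(1)$, so the expected loss is $o(nd)$. Any two sub-links now share at most one route, of weight $n/(\ell d^{\ell-1})$. Inequality (2) gives the bound on $\mathbb EF$.

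A feasible flow on paths of exactly $\ell$ hops weighs at most the number of sub-links divided by $\ell$. Adding $M_{\ell-1}$ gives the bound on $\mathbb EM_\ell$.

### C. Critical sizes

Let $\mathcal R$ be the hypergraph whose vertices are the sub-links of $G$ and whose ordered hyperedges are the present $\ell$-routes. Call $K$ *clean* if contracting the orbits gives a graph with no loops, no parallel links and no $\ell$-cycles.

**Property V.6.** Let $K$ be clean with $O(1)$ links, and let $e_1,\dots,e_a$ be sub-links of distinct links of $K$. Given $K\subseteq G$, their neighbourhoods in $\mathcal R$ of any fixed radius $R$ converge in distribution to those of the roots of $a$ independent copies of $\mathcal T$.

*Proof.* At each vertex, list the child hyperedges of each position in uniformly random order. Fix a possible outcome $\Phi$ for the $a$ trees up to depth $R$, including these orders. Let $A$ be its set of vertices of depth less than $R$. Let $c_{v,i}$ count the child hyperedges in which $v$ has position $i$, and let $b=\sum c_{v,i}$. For the trees, $\Phi$ has probability
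$$e^{-\ell D|A|}\,D^b\Big/\prod_{v,i}c_{v,i}!.\tag{3}$$

Embed $\Phi$ with roots $e_1,\dots,e_a$, one hyperedge at a time and parents first. Choose each route fresh over the graph built so far, starting from $K$. By Property V.4(a), the expected number of such embeddings that are present is $D^b+o(1)$.

Fix one embedding, with final graph $K'$. After contraction, each step adds a path of length $\ell-1$, with new inner vertices, between the ends of an existing link. This creates exactly one $\ell$-cycle. So the only $\ell$-routes inside $K'$ are the embedded ones and possibly their reversals. Distinct vertices of $\Phi$ lie on distinct links, so a reversal uses no vertex of $\Phi$.

Condition on $K'\subseteq G$, and consider the routes through $A$ that are not contained in $K'$. Each is present with probability at most $q=o(1)$. By Property V.4, these probabilities sum to at most $\ell D|A|+o(1)$. Harris's inequality [20] says that decreasing events are positively correlated. Hence none of these routes is present with probability at least $e^{-\ell D|A|}-o(1)$.

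In that case the neighbourhoods are exactly the embedded forest. The random orders agree with the embedding with probability $1/\prod c_{v,i}!$. The resulting events are disjoint for distinct embeddings, so $\Phi$ occurs with probability at least (3) minus $o(1)$. The values (3) sum to 1 over all $\Phi$, which forces convergence. ∎

Apply the rule of Property II.4 to $\mathcal R$, with $J$ fixed. By Property V.6, its expected weight is $(\nu_J/\ell+o(1))nd$. The expected number of hyperedges is at most $d^\ell=(D+o(1))nd$. So a maximum fractional matching of $\mathcal R$ has expected weight at most
$$\big(\nu_J/\ell+\ell D/\sqrt J+o(1)\big)nd.$$
The expected number of $\ell$-hop $\pi$-paths that are not routes is $O(n^{\ell-1}q^\ell)=O(d)$. Adding these and $M_{\ell-1}$, and letting $J\to\infty$, gives the bound on $\mathbb EM_\ell$.

For $F$, send the weights given by the rule along the $\ell$-routes. Let $r(e)$ be the capacity that remains on $e$. It is a local function of $\mathcal R$, with limiting mean $\bar r=1-\nu_J$. The root of $\mathcal T$ is isolated with probability $e^{-\ell D}$, so $\bar r>0$.

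Now take $m=\ell+1$ in Property V.5. The graphs $K$ in its assumption are clean, since their contracted cycles have length $\ell+1$ or $2\ell$. Property V.6 therefore verifies that assumption. After adding the weights $y(Q)$, the total load of a sub-link tends to 1 in $L^1$.

Let $w(e)$ be the weight of the $\ell$-routes that begin with $e$. The rule ignores positions, and the positions in $\mathcal T$ are symmetric, so $w(e)$ has limiting mean $\nu_J/\ell$. We have
$$\mathrm{out}(s)=\sum_{e\text{ leaving }s}\Big(w(e)+\frac{r(e)Z_1(e)}{\ell+1}\Big).$$
Replacing $Z_1(e)$ by 1 changes this sum by $o(d)$ in $L^1$. The terms are then bounded local functions. Two links from $s$ to different orbits form a clean graph, so by Property V.6 the sum has variance $o(d^2)$. Thus, in $L^1$,
$$\frac{\mathrm{out}(s)}d\to\frac{\nu_J}\ell+\frac{1-\nu_J}{\ell+1}=\frac{\ell+\nu_J}{\ell(\ell+1)}.$$
Apply (2) and let $J\to\infty$. This completes the proof of Property V.3. ∎

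## VI. Random wiring: high probability bounds

**Section Overview VI.1.** There are only $e^{O(n\ln n)}$ switch permutations, while $F$ deviates by $\varepsilon nd$ with probability $e^{-\Omega(nd)}$. So one graph serves almost all the traffic of every pattern. The remainder may include the entire traffic of some switches. We spread it over many switches and then route it by (R2).

### A. All patterns at once

The quantities $F$ and $M_j$ do not decrease when a link is added, and deleting a link destroys at most two units of feasible flow. Apply (R4) and a union bound over at most $n!$ permutations. Since $d\gg\ln n$, w.h.p. the three bounds in (1) hold *without expectations, for all derangements simultaneously*.

A *demand* is a nonnegative switch-to-switch matrix with zero diagonal. Its *degree* is its largest row or column sum. On the random wiring, a pattern induces a demand of degree at most $p$.

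**Property VI.2.** W.h.p., every demand $T$ of degree at most $d/H$ has a feasible flow in $G$ that serves all but $o(nd)$ of it.

*Proof.* By Birkhoff's theorem, $(H/d)T$ is a convex combination of partial permutations without fixed points. Each consists of cycles and paths, where a path may be a single vertex. Join the paths into one cycle. If they contain only one vertex in total, first open an existing cycle. This extends the partial permutation to a derangement at the cost of at most one pair.

Take the flow that attains $F$ for this derangement, and keep the paths of the original pairs. The shortfall is at most $nd/H-F+d/H=o(nd)$. Now take the same convex combination of these flows. ∎

### B. The unserved traffic

The use of a network flow to move endpoints in the next proof follows [9].

**Property VI.3.** For every $0<\eta<1$ there is $\delta>0$ such that w.h.p. the following holds in $G$. Let $T$ have degree at most $d/3$, and let a feasible flow $f$ serve all but $\delta nd$ of it. Then there are a feasible flow $f'$ and a demand $T'$ of degree at most $\eta d$, such that any routing of $T'$ can be concatenated with $f'$ to route all of $T$. If $T$ and $f$ are integral, so are $T'$ and $f'$.

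*Proof.* Put $\gamma=\eta/7$ and $\delta=\gamma^2/12$. W.h.p. all degrees are at least $0.9d$, and every set of $x\le\gamma n/3$ switches spans at most $\gamma dx$ links. For the second claim, the failure probability is at most
$$\sum_{1\le x\le\gamma n/3}n^x\Big(\frac{ex}{2\gamma n}\Big)^{\gamma dx}\le\sum_{x\ge1}\big(n2^{-\gamma d}\big)^x=o(1).$$

Let $S$ contain the switches that send, or that receive, more than $\gamma d$ unserved traffic. Then $|S|\le2\delta n/\gamma=\gamma n/6$. Starting from $S$, repeatedly add a switch with more than $3\gamma d$ neighbours in the current set. The set cannot double, since it would then span more than $3\gamma d|S|$ links on $2|S|$ switches. We obtain $U\supseteq S$ with $|U|\le\gamma n/3$, such that every switch outside $U$ has at most $3\gamma d$ neighbours in $U$.

Every $X\subseteq U$ has at least $(0.9-2\gamma)d|X|\ge d|X|/2$ links leaving it. By the integral max-flow theorem, there are edge-disjoint *escape paths*, $\lfloor d/2\rfloor$ from each switch of $U$, each ending at its first switch outside $U$.

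Keep the paths of $f$ that avoid $U$. Give every other piece of traffic an initial segment as follows.

1. If its source is in $U$, use an escape path from that source, putting total weight at most 1 on each escape path.
2. If its source is outside $U$ and it was served, follow its old path up to the last switch before it first enters $U$.
3. If its source is outside $U$ and it was unserved, stay at the source.

Choose final segments symmetrically, traversing the escape paths backwards.

The kept paths and the segments form $f'$. Parts of old paths use only links that avoid $U$. Escape paths use only links that touch $U$, with load at most 1 in each direction. So $f'$ is feasible.

Let $T'$ ask for each piece to travel from the end of its initial segment to the start of its final segment. All these endpoints lie outside $U$. At such a switch, the three cases contribute at most $3\gamma d$, $3\gamma d$ and $\gamma d$ to the row sum. The same holds for column sums, so $T'$ has degree at most $\eta d$. Every step preserves integrality. ∎

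### C. Discussion

We can now assemble the main results.

**Theorem VI.5.** Under Assumption II.2, the random wiring has w.h.p.
$$\rho=(H+o(1))\frac pd,\qquad H=\frac{\ell(\ell+1)}{\ell+\nu}.$$
Moreover, w.h.p. every derangement $\pi$ of the switches is asymptotically a worst case: sending $p$ units from each $s$ to $\pi(s)$ requires congestion $(H+o(1))p/d$. The optimum over all wirings satisfies
$$(\ell-o(1))\frac pd\le\rho^*\le(H+o(1))\frac pd.$$
In particular, if $k^{\ell-1}\ll N\ll k^\ell$, then $\rho^*=(\ell+o(1))p/d$ and the random wiring is asymptotically optimal.

*Proof.* By (R1), w.h.p. the random wiring contains a binomial graph $G$ of expected degree $(1-o(1))d$, and has only $o(nd)$ further links. Everything proved above applies to $G$, with the same $\ell$ and $D$. The factor $1-o(1)$ does not affect the statement, so we omit it.

For the upper bound, fix $\eta$ and scale the demand of a pattern by $d/(Hp)$. Properties VI.2 and VI.3 reduce it to a feasible flow and a demand $T'$ of degree at most $\eta d$. The matrix $T'/(\eta d)$ is a convex combination of partial permutations. By (R2), each of them can be routed $\lfloor\beta d/2\rfloor$ times with congestion 1. So $T'$ adds at most $3\eta/\beta$ to the congestion. Scale back and let $\eta\to0$.

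For the lower bound, the further links change each $M_j$ by $o(nd)$. Suppose that a feasible flow in the random wiring sends $xd$ from every $s$ to $\pi(s)$. Counting hops gives
$$nd\ge(\ell+1)xnd-M_\ell-\ell M_{\ell-1}.$$
Hence $x\le(1+\nu/\ell)/(\ell+1)+o(1)=1/H+o(1)$, for all derangements at once. The lower bound on $\rho^*$ is Theorem IV.2. ∎

For the equipment of Dragonfly+, Property II.5 gives $\nu\ge1-(85/4)^{-1/3}>0.638$. The limiting ratio of the random wiring is thus less than $\frac13\cdot\frac{20}{4.638}<1.44$. The other rows of the table follow in the same way, with $D=27/4$, $4/9$, $64/125$, $9/8$ and $4$.

At non-critical sizes, full rate does not require splitting flows. Call a network *rearrangeably non-blocking* if every host permutation can be routed with one path per host, no two paths sharing a sub-link.

**Theorem VI.6.** Fix $\ell\ge3$, and let $k\to\infty$ with $k^{\ell-1}\ll N\ll k^\ell$. For fixed $0<\varepsilon<1$, if $p=\Theta(k)$ and $p\le(1-\varepsilon)d/\ell$, the random wiring is w.h.p. rearrangeably non-blocking. The least number of radix-$k$ switches in any rearrangeably non-blocking network on $N$ hosts is
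$$(\ell+1+o(1))\,N/k.$$

*Proof.* Take $G$ from (R1). Put each of its links in $G_2$ with probability $\varepsilon/2$, and otherwise in $G_1$. Both are binomial graphs. The degree parameter $d_1$ of $G_1$ satisfies $p\le d_1/\ell$ for large $k$.

A host permutation gives unit *requests* between distinct switches, forming a demand of degree at most $p$. By König's theorem, they split into $p$ partial permutations. For each one, take the flow in $G_1$ used in the proof of Property VI.2, and multiply it by $\ell/d_1$. Each request now has weight at most 1, the sum of the flows is feasible, and the total shortfall is $o(nd)$.

Form an $(\ell+1)$-uniform hypergraph whose hyperedges consist of a request and the sub-links of one of its paths. Our weights are a fractional matching in it. Two requests share no weight, and a request and a sub-link share at most $\ell/d_1$. By Notation V.2, two sub-links share at most $n/d_1^{\ell-1}=o(1)$. So (R3) gives disjoint paths for all but $o(nd)$ requests.

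Apply Property VI.3 in $G_1$, with $\eta$ so small that (R2) routes the integral demand $T'$ in $G_2$. The two graphs share no link, so concatenation routes every request without sharing a sub-link. This proves the first statement.

With $n\sim cN/k$ switches, for a constant $c>1$, we have $d/p\to c-1$. By the first statement, any $c>\ell+1$ suffices. By Theorem IV.2, any $1<c<\ell+1$ forces congestion above 1. Smaller networks are covered by adding idle switches. ∎

In this range a non-blocking fat tree needs $\ell$ levels and $(2\ell-1)N/k$ switches. By Theorem IV.3, no obliviously routed network reaches full rate with asymptotically fewer. Knowing the pattern thus reduces the cost per host from five switch ports to four when $\ell=3$, and from seven to five when $\ell=4$.

## VII. Conclusion

For large radix, with $p,d=\Theta(k)$ and $k^{\ell-1}\ll N\ll k^\ell$ for a fixed $\ell\ge3$, the worst-case cost of traffic is $\ell$ hops on the best wiring. A random wiring achieves this, and it does so with unsplit flows when provisioned for full rate. Oblivious spraying costs at least $2\ell-2$ hops on every wiring.

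For Dragonfly+, changing only the routing or only the wiring leaves the limiting ratio at 2:1 or worse. Changing both brings it below $1.44:1$, and no design with that equipment goes below $4:3$.

Three questions remain. At critical sizes we know the limiting ratio of the random wiring, but not whether a structured wiring improves on it. Our bounds are limits, so they give no guarantee at a particular radix such as 36. Finally, our routings use the whole pattern, and we do not know whether a sprayer with only local congestion signals can match them.
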